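# Curvature Properties of Value Functions under Convex Adjustment Costs: Concavity, Convexity, and Complementarity without Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which curvature properties pass from the profit function to the value function of a discounted deterministic investment model. The model has $d$ stocks, a common depreciation rate, and any closed convex adjustment cost that is finite on an open set and grows at least quadratically. A curvature property is a closed convex cone of continuous functions that contains the affine functions and is invariant under translations and dilations. We set aside properties that force functions to be quadratic or additively separable. Every other inherited property implies concavity, holds for all convex quadratics, or implies supermodularity with respect to a self-dual cone, whose order need not be a lattice. For $d\ge2$ we find all maximal inherited properties among those that allow both strict concavity and nonconcavity and exclude some quadratic. They exist exactly when the cost is separable in some linear coordinates, and they make optimal paths monotone. Under quadratic costs they correspond one-to-one to self-dual cones, up to sign.

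Keywords: Dynamic programming, value function, supermodularity, self-dual cone, adjustment costs.

JEL Classification: C61

## 1 Introduction

Most qualitative results in dynamic programming are obtained by showing that the value function inherits a property of the primitives. Concavity is treated in this way by Stokey and Lucas (1989). When returns are not concave, the usual substitute is supermodularity on a lattice (Topkis, 1978; Amir et al., 1991; Hopenhayn and Prescott, 1992). Porteus (1975) and Smith and McCardle (2002) give general sufficient conditions for inheritance.

Kamihigashi (2013, Subsection 3.2) points out that the last step of such arguments needs very little. Under his hypotheses value iteration converges pointwise, and pointwise limits respect every property defined by weak inequalities. This leaves open which of these many properties survive the optimization itself. The question matters most for the models that motivate his paper, where threshold effects or increasing returns rule out concavity. Is a lattice then the only source of structure?

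We study this question in the multi-stock investment model with convex adjustment costs (Lucas, 1967; Eberly and Van Mieghem, 1997). We fix one discount factor, one common depreciation rate, and one closed convex cost that is finite on an open set and grows at least quadratically. The properties we consider are closed under sums and limits, and are unaffected by linear terms and by the origin and common unit of the state variables. No order on the state space is assumed.

We have three main results.

First, an inherited property that does not force functions to be quadratic or separable must imply concavity, hold for every convex quadratic, or imply
$$f(x+a+b)+f(x)\ge f(x+a)+f(x+b)$$
for all orthogonal $a,b$ in some self-dual cone, in suitable linear coordinates. For the positive orthant this is ordinary supermodularity. In three or more dimensions there are many other self-dual cones, and their orders are not lattices.

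Second, every self-dual cone supports the familiar conclusions of lattice programming. This result holds for general return functions with well-defined values, without continuity or measurability.

Third, among the nondegenerate inherited properties that allow both strict concavity and nonconcavity and exclude some quadratic, we find all the maximal ones, for every cost. If the cost is not separable in any linear coordinates, there are none. If it is quadratic, there is one for each self-dual cone, up to sign.

An order appears for the following reason. The Hessians allowed by an inherited property form a convex cone that is invariant under a Riccati equation. A nonconcave Hessian blows up under this equation, typically in a single direction. Unless every direction occurs, these directions form an acute convex cone and its negative. The acute cone can then be enlarged to a self-dual one without losing its invariance.

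The results have limits. They do not cover properties that are not closed under addition, such as quasiconcavity. For quadratic costs, we do not classify the properties shared by all quadratic functions. Within the investment model, the new maximal properties require the cost to be exactly quadratic in at least three directions.

Section 2 states the main results, which are proved in the Appendix. Section 3 derives corollaries and discusses earlier work. Section 4 gives three examples, and Section 5 concludes.

## 2 Main Results

Let $\beta\in(0,1)$ and $u:\mathbb R^d\times\mathbb R^d\to[-\infty,\infty)$, where the value $-\infty$ marks an infeasible transition. Define
$$S(\{x_t\})=\lim_{T\uparrow\infty}\sum_{t=0}^T\beta^tu(x_t,x_{t+1}),\qquad v^*(x_0)=\sup_{\{x_t\}_{t\ge1}}S(\{x_t\}).\tag{2.1}$$
We call $u$ *well posed* if the limit exists in $[-\infty,\infty)$ for every path and $v^*<\infty$. Then $v^*$ solves the Bellman equation (Kamihigashi, 2013, Lemma 2.1).

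The *investment model* is the case
$$u(x,y)=\pi(x)-c(y-\delta x),\qquad\delta\in(0,1].\tag{2.2}$$
Throughout, the cost $c:\mathbb R^d\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite on some nonempty open set. It also satisfies
$$c(z)\ge\kappa|z|^2-\kappa'\tag{2.3}$$
for some $\kappa>0$ and $\kappa'\in\mathbb R$. Kinks, irreversibility, and bounds on investment are allowed. We fix $(c,\beta,\delta)$ and let the profit function $\pi$ vary.

Given a path, write $z_t=x_{t+1}-\delta x_t$ and $s_t=x_t-\delta^tx_0=\sum_{j<t}\delta^{t-1-j}z_j$. Young's convolution inequality gives
$$\sum_{t\le T}\beta^t|s_t|^2\le\rho\sum_{t\le T}\beta^t|z_t|^2,\qquad\rho=\beta/(1-\sqrt\beta)^2.\tag{2.4}$$
Let $\eta=\kappa/(4\rho)$. We call $\pi:\mathbb R^d\to[-\infty,\infty)$ *admissible* if $\pi(x)-\eta|x|^2$ is bounded above. In that case
$$\sum_{t\le T}\beta^tu(x_t,x_{t+1})\le\mathrm{const}\,(1+|x_0|^2)-\frac\kappa2\sum_{t\le T}\beta^t|z_t|^2.\tag{2.5}$$
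Thus $S=-\infty$ if $\sum\beta^t|z_t|^2=\infty$. Otherwise the positive parts of the terms in (2.1) are summable. Hence $u$ is well posed.

A *curvature property* is a set $W$ of continuous functions $\mathbb R^d\to\mathbb R$ such that:

(W1) $W$ is a convex cone, closed under locally uniform convergence.

(W2) $W$ contains all affine functions.

(W3) If $f\in W$, $a\in\mathbb R^d$, and $\tau>0$, then $x\mapsto f(a+\tau x)$ belongs to $W$.

For example, any family of inequalities $\sum_j\alpha_jf(a+\tau\xi_j)\ge0$, imposed for all $a$ and $\tau>0$, defines a curvature property if $\sum_j\alpha_j=0$ and $\sum_j\alpha_j\xi_j=0$. Condition (W2) sets aside monotonicity, which always passes from $\pi$ to $v^*$ in (2.2).

We say that $W$ is *inherited* if $v^*\in W$ for every admissible $\pi\in W$ whose value function is real-valued and continuous. A *quadratic* is a polynomial of degree at most two.

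The dual of a closed convex cone $\Lambda$ is $\Lambda^*=\{b:a\cdot b\ge0\text{ for all }a\in\Lambda\}$. The cone is *acute* if $\Lambda\subset\Lambda^*$ and *self-dual* if $\Lambda=\Lambda^*$. For self-dual $\Lambda$, we call $f:\mathbb R^d\to[-\infty,\infty)$ *$\Lambda$-supermodular* if
$$f(x+a+b)+f(x)\ge f(x+a)+f(x+b)\quad\text{whenever }a,b\in\Lambda,\ a\cdot b=0.\tag{2.6}$$
For $C^2$ functions this says that $a\cdot D^2f(x)\,b\ge0$ for all such $a,b$. The continuous $\Lambda$-supermodular functions form a curvature property $W_\Lambda$. It contains $\pm|x|^2$, and it contains $\psi(p\cdot x)$ for all convex $\psi:\mathbb R\to\mathbb R$ and $p\in\Lambda$.

**Theorem 2.1.** *Let $W$ be an inherited curvature property. Then at least one of the following holds:*

(a) *Every member of $W$ is a quadratic.*

(b) *There is a decomposition of $\mathbb R^d$ into two nonzero complementary subspaces across which every member of $W$ is additively separable.*

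(c) *Every member of $W$ is concave.*

(d) *Every convex quadratic belongs to $W$.*

(e) *In suitable linear coordinates, $W\subset W_\Lambda$ for a self-dual cone $\Lambda$.*

*If $c(z)=|z|^2/2$, no change of coordinates is needed in (e).*

The next result describes case (d) further.

**Proposition 2.1.** *Let $W$ be an inherited curvature property satisfying (d). If $W$ omits some quadratic, then there is a nonzero positive semidefinite matrix $A$ such that $\operatorname{tr}(AD^2f)\ge0$, as a distribution, for all $f\in W$. If $W$ contains every quadratic and $c$ is not a quadratic, then $W$ contains every continuous function.*

Let $\Lambda$ be self-dual, and write $x\le_\Lambda x'$ if $x'-x\in\Lambda$. By Moreau (1962), each $\xi\in\mathbb R^d$ has a unique representation $\xi=\xi^+-\xi^-$ with $\xi^\pm\in\Lambda$ and $\xi^+\cdot\xi^-=0$. Following Gowda et al. (2004) and Németh and Németh (2013), put
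$$x\vee x'=x+(x'-x)^+,\qquad x\wedge x'=x-(x'-x)^-.\tag{2.7}$$
These are an upper and a lower bound of $\{x,x'\}$, though in general not the least and the greatest. Condition (2.6) is equivalent to $f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$ for all $x,x'$.

**Theorem 2.2.** *Let $\Lambda$ be self-dual, and let $u$ be any well-posed $(\Lambda\times\Lambda)$-supermodular return function. Then:*

(a) *The value function is $\Lambda$-supermodular.*

(b) *Let $x_0\le_\Lambda x_0'$, and let $\{x_t\}$ and $\{x'_t\}$ be optimal paths from these states with finite values. Then $\{x_t\wedge x'_t\}$ is optimal from $x_0$ and $\{x_t\vee x'_t\}$ is optimal from $x'_0$. If either state has a unique optimal path, then $x_t\le_\Lambda x'_t$ for all $t$.*

We return to the investment model. Call a curvature property *mixed* if it contains a strictly concave quadratic, omits some quadratic, and satisfies none of (a)–(c) in Theorem 2.1. Such a property restricts curvature while leaving room for both decreasing and increasing returns.

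Call $W$ an *adapted complementarity* if, in some linear coordinates and for some $m\in\{0,\dots,d\}$,
$$c(z)=\sum_{i\le m}c_i(z_i)+\frac12\sum_{i>m}z_i^2+\text{an affine function},\tag{2.8}$$
$$W=W_\Lambda,\qquad\Lambda=\mathbb R^m_+\times\Lambda',\tag{2.9}$$
where the $c_i$ are convex and $\Lambda'$ is any self-dual cone in $\mathbb R^{d-m}$.

**Theorem 2.3.** *Let $d\ge2$. Then:*

(a) *Every mixed inherited curvature property is contained in an adapted complementarity.*

(b) *Under (2.8) and (2.9), the return function (2.2) is $(\Lambda\times\Lambda)$-supermodular whenever $\pi$ is $\Lambda$-supermodular.*

(c) *The maximal mixed inherited curvature properties, under inclusion, are exactly the adapted complementarities.*

(d) *A mixed inherited curvature property exists if and only if $c$ is a sum of functions of one variable each in some linear coordinates.*

## 3 Corollaries

### 3.1 Special Cases

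Assume $d\ge2$ throughout this section. We first record that $W_\Lambda$ determines $\Lambda$ up to sign.

**Lemma 3.1.** *Let $\Lambda$ and $\tilde\Lambda$ be self-dual. Then $(p\cdot x)^2\in W_\Lambda$ if and only if $p\in\Lambda\cup-\Lambda$. Moreover, $W_\Lambda\subset W_{\tilde\Lambda}$ if and only if $\tilde\Lambda=\pm\Lambda$.*

*Proof.* Both "if" statements are clear. If $(p\cdot x)^2\in W_\Lambda$, then $0\le(p\cdot p^+)(p\cdot p^-)=-|p^+|^2|p^-|^2$, so $p\in\Lambda\cup-\Lambda$. Hence $W_\Lambda\subset W_{\tilde\Lambda}$ implies $\Lambda\subset\tilde\Lambda\cup-\tilde\Lambda$. Since $\Lambda\setminus\{0\}$ is connected, $\Lambda$ lies in one of these two cones. Taking duals gives equality. □

**Corollary 3.1.** *Let $c(z)=|z|^2/2$. Then $\pm\Lambda\mapsto W_\Lambda$ is a bijection from the self-dual cones, up to sign, onto the maximal mixed inherited curvature properties. Unless $\Lambda$ is generated by an orthogonal basis, there are no linear coordinates in which all members of $W_\Lambda$ are supermodular in the ordinary sense.*

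*Proof.* Each $W_\Lambda$ is adapted, with $m=0$. A mixed property cannot satisfy Theorem 2.1(d), since it would then contain every quadratic. So each mixed inherited property lies in some $W_\Lambda$. Theorem 2.3(c) and Lemma 3.1 now give the bijection.

Suppose all members of $W_\Lambda$ are supermodular in the coordinates of some basis. Since $\pm|x|^2\in W_\Lambda$, the basis is orthogonal. Apply Lemma 3.1 to the orthant that it generates. □

**Corollary 3.2.** *Suppose the set $\{c<\infty\}$ contains no three-dimensional affine subspace, as when investment is bounded or irreversible. Then every mixed inherited curvature property implies ordinary supermodularity in some linear coordinates.*

*Proof.* In (2.8) we must have $d-m\le2$. A self-dual cone in one or two dimensions is a half-line or a rotated quadrant. □

**Corollary 3.3.** *Suppose $c$ is not a sum of functions of one variable each in any linear coordinates. Let $W$ be an inherited curvature property that contains a strictly concave quadratic and satisfies neither (a) nor (b) of Theorem 2.1. Then either all members of $W$ are concave, or $W$ contains every continuous function.*

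*Proof.* By Theorem 2.3(d), $W$ is not mixed. So either all its members are concave or it contains every quadratic. Since $c$ is not a quadratic, Proposition 2.1 applies in the second case. □

### 3.2 Properties of Optimal Paths

The following converse to monotone methods is immediate from Theorems 2.2 and 2.3.

**Corollary 3.4.** *Let $W$ be a mixed inherited curvature property. Then there are linear coordinates and a single self-dual cone $\Lambda$ such that Theorem 2.2(b) holds for every admissible $\pi\in W$.*

Comparative statics in prices also carry over from the lattice case.

**Corollary 3.5.** *Let $u$ and $\Lambda$ be as in Theorem 2.2, let $p\in\operatorname{int}\Lambda$, and suppose $u'(x,y)=u(x,y)+p\cdot x$ is well posed. Let $\{x_t\}$ and $\{x'_t\}$ be optimal for $u$ and $u'$, with finite values and $x_0\le_\Lambda x_0'$. Then $x_t\le_\Lambda x_t'$ for all $t$.*

*Proof.* Let $S'$ be the objective for $u'$. Since $x\vee x'-x'=(x'-x)^-$, we have
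$$S'(\{x_t\vee x'_t\})+S(\{x_t\wedge x'_t\})\ge S'(\{x'_t\})+S(\{x_t\})+\sum_t\beta^tp\cdot(x'_t-x_t)^-.$$
By optimality the last sum is zero. As $p$ is interior, every $(x'_t-x_t)^-$ is zero. □

### 3.3 Comparison with Earlier Results

The closest work in dynamic programming is that of Smith and McCardle (2002), from whom we take the idea of treating a property as a closed convex cone. Their theorems, like Corollary 3.8 of Kamihigashi (2013), give sufficient conditions for a given property to be inherited. Theorems 2.1 and 2.3 instead derive the possible properties from the model. To our knowledge these two theorems and Proposition 2.1 are new.

Theorem 2.2 is elementary once (2.7) is available, and its proof is that of Topkis (1978). It is known that this argument works for operations other than lattice operations (Cohen et al., 2006; Quah, 2007). Che et al. (2019) weaken the order requirements of comparative statics in a different way. The Hessian form of (2.6) is the cross-positivity of Schneider and Vidyasagar (1970), and related inequalities characterize order-preserving gradient flows (Barthélemy, 1996). Our contribution is to show that inheritance forces this structure and to determine when the cost permits it.

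Related questions have been studied in other fields. Bodirsky et al. (2018) show that submodularity defines a maximal tractable class of piecewise linear homogeneous optimization problems. Ishige et al. (2022) characterize the generalized concavities preserved by the Dirichlet heat flow. Our use of convex sets invariant under a matrix differential equation is in the spirit of Hamilton (1986). Lemma A.6 adds an invariance requirement to the theorem of Barker and Foran (1976) that an acute cone extends to a self-dual one.

## 4 Examples

In the first two examples, $c(z)=|z|^2/2$ and $\pi$ is real-valued, continuous, and admissible. Constant paths then have finite value, and optimal paths exist. To see the latter, write
$$S=\sum\beta^t[\pi(x_t)-\eta|x_t|^2]+\sum\beta^t[\eta|x_t|^2-|z_t|^2/2].$$
Maximizing sequences are bounded in the Hilbert norm $(\sum\beta^t|z_t|^2)^{1/2}$ by (2.5). The first sum is weakly sequentially upper semicontinuous by Fatou's lemma. So is the second, because it is continuous and concave by (2.4).

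### 4.1 Increasing Returns in One Stock

Write $x=(k,w)\in\mathbb R\times\mathbb R^{d-1}$. Suppose that, for some $\theta\in\mathbb R$, the function $\pi(x)+\theta|x|^2$ is convex in $k$ and concave in $w$. With $\theta=0$, one stock has increasing returns and the others have jointly decreasing returns. We impose no sign restriction on the cross effects.

Let $\Lambda=\{(k,w):k\ge|w|\}$. This cone is self-dual, and its order is not a lattice for $d\ge3$. Its nonzero orthogonal pairs are positive multiples of $a=(1,e)$ and $b=(1,-e)$ with $|e|=1$. For smooth $\pi$,
$$a\cdot D^2\pi\,b=\pi_{kk}-e\cdot\pi_{ww}e\ge0,\tag{4.1}$$
because the cross derivatives cancel. By mollification, $\pi\in W_\Lambda$ in general, so Theorem 2.2 applies.

Fix a target $\bar k$. Let $U$ be the set of states from which some optimal path has $\liminf_tk_t\ge\bar k$. Theorem 2.2(b) gives $U+\Lambda\subset U$. Hence, unless $U$ is empty or the whole space, $\hat k(w)=\inf\{k:(k,w)\in U\}$ is finite and
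$$|\hat k(w)-\hat k(w')|\le|w-w'|.\tag{4.2}$$
States with $k>\hat k(w)$ belong to $U$, and states with $k<\hat k(w)$ do not. The critical stock of one-sector theory thus becomes a Lipschitz threshold surface.

The property of being convex in $k$ and concave in $w$ is not itself inherited. The Hessian of $kw_1$ violates Lemma A.3 below with $P=I$. What the value function inherits is the weaker property $W_\Lambda$.

### 4.2 A Matrix-Valued Stock with Thresholds

Let the state be a symmetric matrix $X$, with the trace inner product. Interpret $\xi\cdot X\xi$ as productivity in a task with characteristics $\xi$. Let
$$\pi(X)=\sum_{j=1}^J\max\{0,\xi_j\cdot X\xi_j-\theta_j\}-\operatorname{tr}(XMX)+\operatorname{tr}(RX),$$
where $M$ is positive semidefinite and $R$ is symmetric. Task $j$ pays only above the threshold $\theta_j$.

The cone $\Lambda$ of positive semidefinite matrices is self-dual. Each term of the sum is a convex function of $\operatorname{tr}(\xi_j\xi_j^\top X)$, so it belongs to $W_\Lambda$. Orthogonal members of $\Lambda$ have zero matrix product, so $\operatorname{tr}(XMX)$ satisfies (2.6) with equality. Hence $\pi\in W_\Lambda$.

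By Corollary 3.5, adding a positive definite matrix to $R$ weakly raises every optimal path in the semidefinite order. This holds although two symmetric matrices have a least upper bound only when they are comparable (Kadison, 1951).

### 4.3 Costs That Admit No Mixed Property

Let $d\ge2$ and $c(z)=|z|^2/2+\epsilon|z|^4/4$ with $\epsilon>0$. The Hessians $(1+\epsilon|z|^2)I+2\epsilon zz^\top$ span all symmetric matrices, so $c$ is not separable in any linear coordinates. By Theorem 2.3(d), no mixed property is inherited, however small $\epsilon$ is. The same is true of the quadratic cost restricted to a ball, since a ball is not linearly equivalent to a product of intervals.

## 5 Concluding Remarks

In the investment model, a mixed curvature property can be inherited only if it implies complementarity with respect to a self-dual cone. The adjustment cost determines which cones are available. Lattices are forced when investment is bounded or irreversible, whereas every self-dual cone occurs under quadratic costs.

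Two questions remain. One is whether a similar classification holds when stocks depreciate at different rates. The other is whether ordinal notions, such as single crossing, have useful counterparts for self-dual cones in dynamic problems.

## Appendix A Proofs

### A.1 Proof of Theorem 2.1

The first three lemmas reduce the problem to one about matrices. The remaining three construct the cone.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with $\langle A,H\rangle=\operatorname{tr}(AH)$. Put $q_H(x)=x\cdot Hx/2$ and
$$K=\{H\in\mathbb S:q_H\in W\}.$$
This is a closed convex cone. A *mollifier* is a nonnegative smooth function with compact support and integral one.

**Lemma A.1.** *If $f\in W$ and $\phi$ is a mollifier, then $D^2(f*\phi)(a)\in K$ for all $a$.*

*Proof.* The function $g=f*\phi$ is a locally uniform limit of Riemann sums of translates of $f$, so $g\in W$. The functions $\epsilon^{-2}[g(a+\epsilon x)-g(a)-\epsilon\nabla g(a)\cdot x]$ belong to $W$. They converge locally uniformly to $q_{D^2g(a)}$ as $\epsilon\downarrow0$. □

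Let $\Psi(p)=\max_z\{p\cdot z-c(z)\}$. By (2.3), $\Psi$ is a finite convex function of at most quadratic growth. With $\lambda=\beta\delta/(1-\beta\delta^2)$, define
$$r_{p,H}(x)=\sum_{t=0}^\infty\beta^t\Psi(p+\lambda\delta^tHx).\tag{A.1}$$
Given a mollifier $\phi$, let $R_{p,H}$ be the same sum with $\Psi*\phi$ in place of $\Psi$. It is smooth, and it is an average of the functions $r_{p',H}$ over a compact set of $p'$.

**Lemma A.2.** *Let $H\in K$ and $p\in\mathbb R^d$. For small $\epsilon>0$ there are continuous functions $r^\epsilon$ such that*
$$q_H/(1-\beta\delta^2)+\epsilon r^\epsilon\in W,\tag{A.2}$$
*and $r^\epsilon\to r_{p,H}$ locally uniformly as $\epsilon\downarrow0$.*

*Proof.* Let $\ell=(1-\beta\delta)p/\beta$ and $\pi(x)=\epsilon q_H(x)+\ell\cdot x$. Then $\pi\in W$, and $\pi$ is admissible for small $\epsilon$. By (2.5), only paths with $\sum\beta^t|z_t|^2<\infty$ matter. For such paths, interchanging sums gives
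$$\sum_t\beta^t(\ell+\delta^tHx)\cdot s_t=\sum_t\beta^t(p+\lambda\delta^tHx)\cdot z_t.$$
Substituting $x_t=\delta^tx/\epsilon+s_t$ in (2.1), we obtain
$$\epsilon v^*(x/\epsilon)=\frac{q_H(x)}{1-\beta\delta^2}+\frac{\ell\cdot x}{1-\beta\delta}+\epsilon r^\epsilon(x),\tag{A.3}$$
where
$$r^\epsilon(x)=\sup_{\{z_t\}}\sum_t\beta^t\big[(p+\lambda\delta^tHx)\cdot z_t-c(z_t)+\epsilon q_H(s_t)\big].$$

For $\sigma<\kappa$, let $\Psi_\sigma(p)=\max_z\{p\cdot z+\sigma|z|^2-c(z)\}$. This function is finite and convex in $(\sigma,p)$, hence continuous. With $M=\rho\|H\|$, (2.4) gives
$$\sum_t\beta^t\Psi_{-M\epsilon}(p+\lambda\delta^tHx)\le r^\epsilon(x)\le\sum_t\beta^t\Psi_{M\epsilon}(p+\lambda\delta^tHx).$$
For the lower bound, choose each $z_t$ to attain the corresponding maximum. These maximizers are bounded in $t$ by (2.3).

The two bounds give the stated convergence. Also, $r^\epsilon$ is a finite supremum of affine functions, so it is continuous. Thus $v^*$ is real-valued and continuous, and inheritance gives $v^*\in W$. Now (A.2) follows from (A.3) and (W1)–(W3). □

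Let $\mathcal P$ be the closed convex cone generated by the matrices $D^2(\Psi*\phi)(p)$, over all $\phi$ and $p$. Its members are positive semidefinite.

**Lemma A.3.** *Let $H\in K$ and $P\in\mathcal P$. If $I-sPH$ is invertible for all $s\in[0,t]$, then $H(I-tPH)^{-1}\in K$.*

*Proof.* Let $A\in K^*$ satisfy $\langle A,H\rangle=0$. By (A.2) and Lemma A.1, $\langle A,D^2r^\epsilon\rangle\ge0$ as a distribution. The same then holds for the limit $r_{p,H}$ and for the average $R_{p,H}$. Since
$$D^2R_{p,H}(0)=\frac{\lambda^2}{1-\beta\delta^2}\,H\,D^2(\Psi*\phi)(p)\,H,$$
we have $\langle A,HPH\rangle\ge0$ for every $P\in\mathcal P$. As this holds for all such $A$, the matrix $HPH$ lies in the tangent cone of $K$ at $H$.

Nagumo's (1942) theorem states that a closed set is forward invariant under a locally Lipschitz vector field that belongs to its tangent cone at each of its points. The solution of $\dot Y=YPY$ with $Y(0)=H$ is $H(I-tPH)^{-1}$, so the lemma follows. □

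We next choose coordinates. The function $\Psi$ is not affine on any line $\mathbb R\xi$ with $\xi\ne0$. Otherwise the inequalities $\Psi(t\xi)\ge t\xi\cdot z-c(z)$ would force $\xi\cdot z$ to be constant on $\{c<\infty\}$, which has nonempty interior.

It follows that every $P_0$ in the relative interior $\operatorname{ri}\mathcal P$ is positive definite. Indeed, $\xi\cdot P_0\xi=0$ would give $\xi\cdot P\xi=0$ on all of $\mathcal P$. Then each $\Psi*\phi$, and hence $\Psi$, would be affine on $\mathbb R\xi$.

The substitution $x=Q\tilde x$ replaces $K$ by $Q^\top KQ$ and $\mathcal P$ by $Q^{-1}\mathcal PQ^{-\top}$. It preserves the conclusions of Lemmas A.1 and A.3. Taking $Q=P_0^{1/2}$, we may assume
$$I\in\operatorname{ri}\mathcal P.\tag{A.4}$$
For $c(z)=|z|^2/2$ this already holds.

**Lemma A.4.** *If (a) and (b) of Theorem 2.1 fail, then $K$ has nonempty interior in $\mathbb S$.*

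*Proof.* Let $J=K-K$. Differentiating at $t=0$ in Lemma A.3, with $P=I$, gives $H^2\in J$ for $H\in K$. By polarization, $HH'+H'H\in J$ for all $H,H'\in J$. In particular, $J$ contains all positive integer powers of its members.

Since (a) fails, some mollified member of $W$ has a nonzero third derivative $F$ at some point. By Lemma A.1, $F(\xi,\cdot,\cdot)\in J$ for every $\xi$. Let $\xi$ maximize $F(\xi,\xi,\xi)$ on the unit sphere, with value $\nu>0$. For unit $e\perp\xi$, the first- and second-order conditions are
$$F(\xi,\xi,e)=0,\qquad F(\xi,e,e)\le\nu/2.$$
Thus $\nu$ is a simple nonzero eigenvalue of $F(\xi,\cdot,\cdot)$. The projection $\xi\xi^\top$ is a polynomial in this matrix without constant term, so it belongs to $J$.

Write $p\odot q=pq^\top+qp^\top$, and let $L=\{q:\xi\odot q\in J\}$. This is a subspace containing $\xi$. For $q\in L$ with $q\perp\xi$, we have $(\xi\odot q)^2=|q|^2\xi\xi^\top+qq^\top$. Hence $qq^\top\in J$ for all $q\in L$, and by polarization $q\odot q'\in J$ for all $q,q'\in L$.

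Let $H\in J$ and $q\in L$. Then $\xi\odot H\xi=H\xi\xi^\top+\xi\xi^\top H\in J$, so $H\xi\in L$. Next,
$$\xi\odot Hq=H(\xi\odot q)+(\xi\odot q)H-(H\xi)\odot q\in J,$$
so $Hq\in L$. Thus every $H\in J$ is block diagonal with respect to $L\oplus L^\perp$. If $L\neq\mathbb R^d$, Lemma A.1 gives (b). Therefore $L=\mathbb R^d$ and $J=\mathbb S$. □

Let $C=\{p\in\mathbb R^d:pp^\top\in K\}$. This set is closed and is invariant under multiplication by real scalars.

**Lemma A.5.** *Suppose $K$ has nonempty interior and contains a matrix with a positive eigenvalue. Then either $C=\mathbb R^d$, or there is an acute closed convex cone $\Lambda_0$ with nonempty interior such that*
$$e^{tHP}\Lambda_0\subset\Lambda_0\quad\text{for all }t\ge0,\ H\in K,\text{ and positive definite }P\in\mathcal P.\tag{A.5}$$

*Proof. Step 1: $C$ has nonempty interior.* Suppose $H\in K$ has a simple largest eigenvalue $\nu>0$, with unit eigenvector $p$. By Lemma A.3, $(\mu-\nu)H(\mu I-H)^{-1}\in K$ for $\mu>\nu$. As $\mu\downarrow\nu$ this matrix tends to $\nu pp^\top$, so $p\in C$. The interior of $K$ contains such an $H$. Conjugating it by rotations close to $I$ shows that $p\in\operatorname{int}C$.

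*Step 2: invariance of $C$.* Let $H\in K$ and $p\in C\setminus\{0\}$, and let $\mu>0$ exceed all eigenvalues of $H$. Put $r=(\mu I-H)^{-1}p$, so that $p\cdot r>0$. The matrix $H'=H+pp^\top/(p\cdot r)$ belongs to $K$ and satisfies $H'r=\mu r$. It is a rank-one perturbation of $H$, so by interlacing its other eigenvalues are less than $\mu$. Step 1 gives $r\in C$.

Since $e^{tH}=\lim_n(I-tH/n)^{-n}$, we obtain $e^{tH}C\subset C$ for $t\ge0$. For positive definite $P\in\mathcal P$, the same argument applied to $P^{1/2}KP^{1/2}$ and $P^{1/2}C$ gives
$$e^{tHP}C\subset C.\tag{A.6}$$
Take $P=I$ and $H=qq^\top$ with $q\in C$. Then $p+s(p\cdot q)q\in C$ for all $s\ge0$. Therefore
$$p,q\in C,\ p\cdot q>0\ \Longrightarrow\ \alpha p+\gamma q\in C\text{ for all }\alpha,\gamma\ge0.\tag{A.7}$$

*Step 3: suppose some nonzero $w\in\operatorname{int}C$ is orthogonal to a unit vector $r\in C$.* Let $w'\perp r$ be close to $w$. For all small $\epsilon>0$ we have $w'\pm\epsilon r\in C$. Applying (A.7) with $\pm r$ shows that the plane spanned by $w'$ and $r$ lies in $C$.

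By (A.7), the set $\{y\in r^\perp:|y|<1,\ r+y\in C\}$ is convex. It contains all small multiples of the vectors $w'$, and these span $r^\perp$. Hence it is a neighborhood of zero in $r^\perp$, and $r\in\operatorname{int}C$. The planes just found also cover a neighborhood of $\alpha w+\gamma r$ whenever $\alpha\ne0$. Thus every nonzero point of the plane spanned by $w$ and $r$ is interior to $C$.

Any nonzero $q\in C$ is orthogonal to a nonzero point of this plane. Repeating the argument for that pair gives $q\in\operatorname{int}C$. So $C\setminus\{0\}$ is both open and closed in $\mathbb R^d\setminus\{0\}$. The latter is connected because $d\ge2$ here. Hence $C=\mathbb R^d$.

*Step 4: suppose there is no such pair.* Fix a nonzero $p\in\operatorname{int}C$, and let $\Lambda_0=\{q\in C:p\cdot q\ge0\}$. Then $p\in\operatorname{int}\Lambda_0$, and $p\cdot q\neq0$ for all $q\in C\setminus\{0\}$.

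Let $q,r\in\Lambda_0\setminus\{0\}$. Applying (A.7) to points near $p$ shows that $q+sp$ is a nonzero interior point of $C$ for every $s>0$. Hence $(q+sp)\cdot r$ never vanishes for $s>0$. It is positive for large $s$, and therefore for all $s>0$. By (A.7), $q+sp+r\in C$. Letting $s\downarrow0$ gives $q\cdot r\ge0$ and $q+r\in\Lambda_0$. Thus $\Lambda_0$ is an acute closed convex cone.

Finally, $e^{tHP}q$ stays in $C\setminus\{0\}$ by (A.6), so its inner product with $p$ cannot change sign. This proves (A.5). □

**Lemma A.6.** *Let $\Lambda_0$ be an acute closed convex cone with nonempty interior. Let $\mathcal G$ be the set of matrices $G$ such that both $G$ and $G^\top$ map $\Lambda_0$ into itself. Then there is a self-dual cone $\Lambda\supset\Lambda_0$ with $G\Lambda\subset\Lambda$ for all $G\in\mathcal G$.*

*Proof.* The set $\mathcal G$ is a closed cone containing $I$, and it is closed under products and transposition. Consider the acute, closed, convex, $\mathcal G$-invariant cones containing $\Lambda_0$. The closure of the union of a chain of such cones is another one. By Zorn's lemma there is a maximal one, $\Lambda$. Its dual $\Lambda^*$ is $\mathcal G$-invariant and contains no line.

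Suppose $\Lambda\ne\Lambda^*$. The connected set $\operatorname{int}\Lambda^*$ meets both $\Lambda$ and its complement, so it contains a boundary point $q$ of $\Lambda$.

We claim that $q\cdot Gq>0$ for every nonzero $G\in\mathcal G$. Since $Gq\in\Lambda$ and $q\in\operatorname{int}\Lambda^*$, the claim can fail only if $Gq=0$. But then $\pm Ge=G(q\pm e)\in\Lambda^*$ for all small $e$, which forces $G=0$.

The matrices of norm one in $\mathcal G$ form a compact set. Hence we can choose $p\in\Lambda^*\setminus\Lambda$, close to $q$, with $p\cdot Gp\ge0$ for all $G\in\mathcal G$. For $G,G'\in\mathcal G$ we then have
$$Gp\in\Lambda^*,\qquad(Gp)\cdot(G'p)=p\cdot G^\top G'p\ge0.$$
So the closed convex cone generated by $\Lambda$ and $\mathcal Gp$ is acute and $\mathcal G$-invariant. It strictly contains $\Lambda$, a contradiction. □

We can now prove Theorem 2.1. Suppose (a)–(d) all fail. By Lemma A.4, $K$ has nonempty interior. By Lemma A.1 and the failure of (c), it contains a matrix with a positive eigenvalue. Since (d) fails, $C\ne\mathbb R^d$.

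Take $\Lambda_0$ from Lemma A.5 and $\Lambda$ from Lemma A.6. For $H\in K$ and $t\ge0$, the symmetric matrix $e^{tH}$ belongs to $\mathcal G$. Hence $a\cdot e^{tH}b\ge0$ for all $a,b\in\Lambda$. If $a\cdot b=0$, differentiating at $t=0$ gives $a\cdot Hb\ge0$. By Lemma A.1, every mollified member of $W$ belongs to $W_\Lambda$. Taking limits gives $W\subset W_\Lambda$. This argument applies in any coordinates satisfying (A.4). □

### A.2 Proof of Proposition 2.1

If $K\neq\mathbb S$, choose a nonzero $A\in K^*$. It is positive semidefinite by (d), and Lemma A.1 gives the first assertion.

Suppose $K=\mathbb S$ and $W$ omits some continuous function. We show that $c$ is a quadratic. Subtracting the quadratic in (A.2) and taking limits gives $r_{p,H}\in W$. Hence $R_{p,H}\in W$ for all $p$, $H$, and $\phi$.

By the Hahn–Banach theorem, there is a nonzero signed measure $\mu$ with compact support such that $\int f\,d\mu\ge0$ for all $f\in W$. Let $k$ be the least degree of a polynomial that $\mu$ does not annihilate. It exists by the Weierstrass theorem, and $k\ge3$. The polynomial $\Theta(\xi)=\int(\xi\cdot x)^kd\mu(x)$ is not identically zero.

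Take $H=\pm\xi\xi^\top$ and expand $\int R_{p,H}(\epsilon x)\,d\mu(x)\ge0$ in powers of $\epsilon$. The terms of order below $k$ vanish, and the term of order $k$ gives
$$(\pm1)^k\,\Theta(\xi)\,\partial_\xi^k(\Psi*\phi)(p)\ge0\quad\text{for all }p.$$

Fix $\xi$ with $\Theta(\xi)\ne0$, and put $\psi(s)=(\Psi*\phi)(p+s\xi)$. If $k$ is odd, then $\psi^{(k)}=0$. If $k$ is even, then $k\ge4$ and $\psi^{(k)}$ has one sign. In that case let $\chi\ge0$ be a smooth compactly supported function equal to one near zero. Since $\psi$ grows at most quadratically, integration by parts gives
$$\int\psi^{(k)}(s)\chi(s/n)\,ds=O(n^{3-k})\to0,$$
so again $\psi^{(k)}=0$.

Thus $\psi$ is a polynomial, and its growth limits its degree to two. Such $\xi$ are dense, so all third derivatives of $\Psi*\phi$ vanish. Hence $\Psi$ is a convex quadratic. It is not affine on any line through the origin, so its Hessian is positive definite. Its conjugate $c$ is therefore a quadratic. □

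### A.3 Proof of Theorem 2.2

The operations (2.7) for $\Lambda\times\Lambda$ act separately on the two factors. Hence
$$u(x\vee x',y\vee y')+u(x\wedge x',y\wedge y')\ge u(x,y)+u(x',y').$$
Discounting and summing along any two paths gives
$$S(\{x_t\vee x'_t\})+S(\{x_t\wedge x'_t\})\ge S(\{x_t\})+S(\{x'_t\}).\tag{A.8}$$
The left side is at most $v^*(x_0\vee x'_0)+v^*(x_0\wedge x'_0)$. Taking suprema on the right proves (a).

In (b), we have $x_0\vee x'_0=x'_0$ and $x_0\wedge x'_0=x_0$. The right side of (A.8) equals the finite number $v^*(x_0)+v^*(x'_0)$, so both paths on the left are optimal. Uniqueness from either state gives $x_t\vee x'_t=x'_t$ or $x_t\wedge x'_t=x_t$. Each of these means $(x'_t-x_t)^-=0$. □

### A.4 Proof of Theorem 2.3

*Part (a).* Let $W$ be mixed and inherited. It does not satisfy Theorem 2.1(d), since it would then contain every quadratic. Assume (A.4), and take $\Lambda_0$ and $\Lambda$ as in Subsection A.1, so that $W\subset W_\Lambda$.

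Let $N\in K$ be negative definite and let $P\in\operatorname{ri}\mathcal P$. By Lemma A.3, $t(N^{-1}-tP)^{-1}\in K$ for all $t\ge0$. Letting $t\uparrow\infty$ gives $-P^{-1}\in K$.

For small $\epsilon>0$, the matrices $P\pm\epsilon I$ are positive definite members of $\mathcal P$, and
$$-P^{-1}(P\pm\epsilon I)=-I\mp\epsilon P^{-1}.$$
By (A.5), $P^{-1}$ therefore belongs to
$$\mathfrak g=\{G:e^{tG}\Lambda_0\subset\Lambda_0\text{ for all }t\in\mathbb R\}.$$
This set is a linear space by the Lie product formula, and it contains $I$.

Let $E\in\operatorname{span}\mathcal P$ have distinct eigenvalues $\nu_j$ and spectral projections $E_j$. For all small $s$ we have $I+sE\in\operatorname{ri}\mathcal P$, so
$$\sum_j(1+s\nu_j)^{-1}E_j\in\mathfrak g.$$
The functions $s\mapsto(1+s\nu_j)^{-1}$ are linearly independent, so each $E_j\in\mathfrak g$. Then $E_j=\lim_{t\uparrow\infty}e^{t(E_j-I)}$ maps $\Lambda_0$ into itself. Being symmetric, it also maps $\Lambda$ into itself.

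If $r$ spans an extreme ray of $\Lambda$, the decomposition $r=\sum_jE_jr$ within $\Lambda$ shows that $r$ is an eigenvector of $E$. The extreme rays generate $\Lambda$ and span $\mathbb R^d$. Hence $\mathbb R^d$ is the orthogonal sum of the joint eigenspaces $V_1,\dots,V_n$ of $\mathcal P$, and
$$\Lambda=(\Lambda\cap V_1)+\dots+(\Lambda\cap V_n).\tag{A.9}$$
Each summand is self-dual in its subspace.

Use orthonormal coordinates adapted to these subspaces, and let $g=\Psi*\phi$. The Hessian of $g$ acts on $V_k$ as a scalar $\gamma_k(p)$, so $g$ is additively separable across the $V_k$. Suppose $\dim V_k\ge2$. For any coordinate $j$, choose a coordinate $i\ne j$ in $V_k$. Then
$$\partial_j\gamma_k=\partial_j\partial_i\partial_ig=\partial_i(\partial_i\partial_jg)=0.$$
Thus $\gamma_k$ is constant.

Letting the mollifier shrink, we find that $\Psi$ is separable across the $V_k$. On each $V_k$ of dimension at least two, it is a multiple of $|p|^2$ plus an affine function. The multiple is positive because $\Psi$ is convex and is not affine on any line through the origin. The conjugate $c$ has the same form.

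By (A.9), two members of $\Lambda$ are orthogonal exactly when their components in each $V_k$ are orthogonal. Rescaling the subspaces $V_k$ by positive factors therefore changes neither $\Lambda$ nor $W_\Lambda$. Rescale so that each quadratic term of $c$ has coefficient $1/2$, and orient the one-dimensional $V_k$ along $\Lambda$. Then (2.8) holds and $\Lambda$ has the form in (2.9). So $W_\Lambda$ is an adapted complementarity.

*Part (b).* Let $x'-x=a-b$ and $y'-y=\hat a-\hat b$ be Moreau decompositions. Put
$$z=y-\delta x,\qquad g=\hat a-\delta a,\qquad h=\hat b-\delta b.$$
Investment equals $z+g-h$ at $(x',y')$, equals $z+g$ at $(x\vee x',y\vee y')$, and equals $z-h$ at $(x\wedge x',y\wedge y')$. It suffices to show that
$$c(z+g)+c(z-h)\le c(z)+c(z+g-h).\tag{A.10}$$

Within each factor of $\Lambda=\mathbb R_+\times\dots\times\mathbb R_+\times\Lambda'$, the components satisfy
$$g\cdot h=-\delta(\hat a\cdot b+a\cdot\hat b)\le0.$$
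On the quadratic block, the left side of (A.10) minus the right side equals this inner product. For $i\le m$, the numbers $g_i$ and $-h_i$ have the same weak sign. So $z_i+g_i$ and $z_i-h_i$ lie between $z_i$ and $z_i+g_i-h_i$, and the two pairs have the same sum. Convexity of $c_i$ gives the required inequality. The affine terms cancel, and (A.10) follows.

*Part (c).* An adapted complementarity $W_\Lambda$ is inherited, by part (b) and Theorem 2.2. It contains $-|x|^2$. It also contains the nonconcave, nonquadratic function $|p\cdot x|$ for nonzero $p\in\Lambda$. Its Hessians $pp^\top$, $p\in\Lambda$, span $\mathbb S$, so it forces no separability. By Lemma 3.1 it omits a quadratic, since $d\ge2$. Thus $W_\Lambda$ is mixed.

In the coordinates of (2.8), every member of $\mathcal P$ is diagonal, with its last $d-m$ entries equal. We can therefore achieve (A.4) by rescaling the factors of $\Lambda$, which leaves $W_\Lambda$ unchanged. If a mixed inherited property $W$ contains $W_\Lambda$, Subsection A.1 gives a self-dual cone $\tilde\Lambda$ in these coordinates with
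$$W_\Lambda\subset W\subset W_{\tilde\Lambda}.$$
Lemma 3.1 yields $W=W_\Lambda$. So every adapted complementarity is maximal, and by part (a) there are no other maximal properties.

*Part (d).* Necessity follows from part (a) and (2.8). For sufficiency, take $m=d$ and apply part (c). □
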